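# Robust spectral compressive sensing via vanilla gradient descent with sample complexity nearly linear in the sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract**—A length-$N$ sum of $K$ damped or undamped exponentials is observed on a Bernoulli set of entries in independent sub-Gaussian noise. Existing guarantees for nonconvex Hankel methods in this model need a sample size quadratic in $K$. We show that vanilla gradient descent (VGD) with spectral initialization, without projection or sample splitting, needs only a nearly linear one. Suppose that the incoherence, condition number and aspect ratio of the Hankel matrix are bounded, and that the noise level is $O(\sqrt K\sigma_K/N)$, where $\sigma_K$ is its smallest nonzero singular value. Then $O(K\log N\,\log^6(K\log N))$ samples suffice at any fixed confidence level, and $O(K\log^7N)$ suffice at confidence $1-N^{-4}$. The iterates converge linearly for all time. With $M$ samples and fixed confidence, their limit has weighted mean-squared error $O(\sigma^2K/M)$. The proof controls the reuse of samples by perturbing the sampling probabilities and applying a polynomial inequality.

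**Index Terms**—Spectral compressive sensing, Hankel matrix completion, gradient descent, sample complexity, polynomial method.

## I. INTRODUCTION

Consider the noisy spectrally sparse signal
$$x_a=x_a^\star+\varepsilon_a,\qquad x_a^\star=\sum_{k=1}^Ks_kz_k^a,\qquad a=0,\dots,N-1,\tag{1}$$
with nonzero amplitudes $s_k$ and poles $0<|z_k|\le1$. The task in robust spectral compressive sensing is to estimate $x^\star$ from about $M$ randomly chosen entries of $x$.

Convex methods succeed with $M$ nearly linear in $K$. Atomic norm minimization needs $O(K\log K\log N)$ noiseless samples for separated undamped frequencies with random phases [2]. Hankel nuclear norm minimization needs $O(K\log^4N)$ samples under incoherence [3], and [4] extends this to general apertures.

Nonconvex Hankel methods are much cheaper, but their guarantees are quadratic in $K$. This holds for fast iterative hard thresholding [5], for projected gradient descent (PGD) [6], and for later symmetric, preconditioned and Hankel–Toeplitz variants [7]–[9]. For example, PGD needs $O(\mu^2\kappa^2K^2\log N)$ noiseless samples, where $\mu$ is the incoherence and $\kappa$ the condition number. The closest work to ours is by Wu, Yang and Xu [1]. They dropped the projection from PGD and gave a noisy guarantee for the resulting VGD with $O(\mu^2\kappa^{11}K^2\log^2N)$ samples.

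Nearly linear dependence on the rank is known for nonconvex methods in other models. Stöger and Zhu [10] obtained it for Gaussian matrix sensing, and [11], [12] for unstructured matrix completion. For spectrally sparse signals, [13], [14] obtained it with Gaussian measurements and resampling. None of these results covers entrywise sampling of a Hankel matrix.

### Our Contributions

First, we prove that the algorithm of [1], unchanged, succeeds with a sample size proportional to $\mu\kappa^2K$ up to logarithmic factors. As in [1], we assume incoherence, Bernoulli sampling and a known $K$.

Second, we strengthen the other parts of the guarantee. The noise condition loses its polynomial dependence on $\mu$, $\kappa$ and $K$. The step size may be of order $1/\sigma_1$, and the bound holds at every iteration. The error of the limit does not depend on $\mu$ or $\kappa$.

Third, we give a tool for handling sample reuse (Lemma 4). Roughly, a low-degree polynomial of the mask that stays bounded under perturbations of the sampling probabilities has correlation of order $1/M$, rather than $M^{-1/2}$, with each normalized Fourier coefficient of the mask.

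### Notations and Organization

We write $[N]=\{0,\dots,N-1\}$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Products of vectors are entrywise. For $\theta\in\mathbb T=\mathbb R/\mathbb Z$ we put $\hat v(\theta)=\sum_av_ae^{-2\pi\mathrm ia\theta}$. Also,
$$B^\sharp=\begin{bmatrix}0&B\\B^H&0\end{bmatrix},\qquad \operatorname{dist}(Z,Z')=\min_{Q\text{ unitary}}\|ZQ-Z'\|_F.$$
The letters $C,c$ denote absolute positive constants that may vary between occurrences.

Section II collects background, and Section III states the algorithm and Theorem 1. Section IV derives the theorem from three propositions. Section V proves the key lemmas, and Section VI concludes. The propositions are proved in the appendices.

## II. PRELIMINARIES

Let $N_1\ge N_2>K$, $N_1+N_2=N+1$ and $c_s=N/N_2$. Let $\mathcal Hv=(v_{i+j})\in\mathbb C^{N_1\times N_2}$, so that $\|\mathcal Hv\|\le\|\hat v\|_\infty\le\|v\|_1$. The adjoint $\mathcal H^H$ sums along skew-diagonals. The $a$th skew-diagonal has $\omega_a=\min(a+1,N_2,N-a)$ entries. Put $\mathcal D=\operatorname{diag}(\sqrt{\omega_a})$ and $\mathcal G=\mathcal H\mathcal D^{-1}$.

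We have $X:=\mathcal Hx^\star=A_1\operatorname{diag}(s)A_2^T$, where $A_l=(z_k^j)_{j\in[N_l],\,k\le K}$.

**Definition 1** ([1], [3]). $X$ is $\mu$-incoherent if $\sigma_{\min}(A_l^HA_l)\ge N_l/\mu$ for $l=1,2$.

Necessarily $\mu\ge1$. Let $X=U\Sigma V^H$ be the compact SVD, with singular values $\sigma_1\ge\dots\ge\sigma_K>0$. Put $\kappa=\sigma_1/\sigma_K$ and $Z^\star=\begin{bmatrix}U\\V\end{bmatrix}\Sigma^{1/2}$.

We use four published facts.

- **(F1)** Matrix Bernstein inequality [15]. Let $B_a$ be independent centered Hermitian $d\times d$ matrices with $\|B_a\|\le R$ and $\|\sum\mathbb EB_a^2\|\le v$. Then $\|\sum B_a\|\le C(\sqrt{vu}+Ru)$ with probability at least $1-2de^{-u}$.
- **(F2)** A consequence of the Hanson–Wright inequality [16]. Let $\varepsilon$ have independent centered entries of sub-Gaussian norm at most $\sigma$. For fixed $B$, we have $\|B\varepsilon\|_2\le C\sigma(\|B\|_F+\sqrt u\|B\|)$ with probability at least $1-4e^{-u}$.
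- **(F3)** Bernstein's inequality [17]. An entire function $F$ of exponential type $\tau$ satisfies $\sup_{\mathbb R}|F'|\le\tau\sup_{\mathbb R}|F|$.
- **(F4)** Kato's inequality [18]. With $|S|=(S^HS)^{1/2}$,
$$\big\||S|-|S'|\big\|\le\frac2\pi\|S-S'\|\Big(2+\log\frac{\|S\|+\|S'\|}{\|S-S'\|}\Big).$$

## III. ALGORITHM AND MAIN RESULTS

### A. Objective function and algorithm

Each index belongs to $\Omega$ independently with probability $p=M/N$, where $1\le M\le N$. Let $\mathcal P_\Omega$ set the entries outside $\Omega$ to zero. For $Z=\begin{bmatrix}Z_U\\Z_V\end{bmatrix}\in\mathbb C^{(N_1+N_2)\times K}$, the objective of [1] is
$$f(Z)=\tfrac12\|(\mathcal I-\mathcal G\mathcal G^H)(Z_UZ_V^H)\|_F^2+\tfrac1{2p}\|\mathcal P_\Omega\mathcal G^H(Z_UZ_V^H-\mathcal Hx)\|_2^2+\tfrac18\|Z_U^HZ_U-Z_V^HZ_V\|_F^2 .$$

**Algorithm 1** (VGD [1]).

1. Compute the top-$K$ SVD $U^0\Sigma^0(V^0)^H$ of $G^0=p^{-1}\mathcal H\mathcal P_\Omega x$, and set $Z^0=\begin{bmatrix}U^0\\V^0\end{bmatrix}(\Sigma^0)^{1/2}$.
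2. Iterate $Z^{t+1}=Z^t-\eta\nabla f(Z^t)$.
3. Output $x^t=\mathcal D^{-1}\mathcal G^H(Z_U^t(Z_V^t)^H)$.

### B. The existing guarantee for VGD

Theorem 1 of [1] assumes $\eta\le\sigma_K/(800\sigma_1^2)$ and
$$M\ge C\mu^2c_s^2\kappa^{11}K^2\log^2N,\qquad M\ge C\frac{\sigma^2N^2}{\sigma_K^2}\,\mu c_s\kappa^{11}K\log N.\tag{2}$$
It asserts that, with probability at least $1-N^{-4}$ and for $t\le N^5$,
$$\operatorname{dist}(Z^t,Z^\star)\le(1-0.01\eta\sigma_K)^t\sqrt{\sigma_K}+C\frac\sigma{\sigma_K}\sqrt{\frac{\kappa^5KN^2}{c_sM}}\sqrt{\sigma_1}.$$
Its analysis follows the leave-one-row-out method of [19]. In a Hankel matrix, however, the samples in one row also occur in the other rows. We take a different route and use no lemma of [1].

### C. Main results

**Theorem 1.** *Let $X$ be $\mu$-incoherent of rank $K$. Let the $\varepsilon_a$ be independent, centered, independent of $\Omega$, and of sub-Gaussian norm at most $\sigma$. Fix $\delta\in(0,1/3]$, and put $\ell=\log(M/\delta)$ and $L=\log(N/\delta)$. Suppose that, for a sufficiently small absolute constant $c_0$,*
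$$\vartheta^2:=\frac{L\log^2(e\kappa)}{M}\Big(\mu c_s^2\kappa^2K\,\ell^6+\frac{\sigma^2N^2}{\sigma_K^2}\,\ell^3\Big)\le c_0^2 .\tag{3}$$
*Let $N^{-10}\le\eta\sigma_1\le1/4$ and $\rho=1-\eta\sigma_K/4$. Then, with probability at least $1-\delta$, Algorithm 1 satisfies for every $t\ge0$*
$$\operatorname{dist}(Z^t,Z^\star)\le C\vartheta\rho^t\sqrt{K\sigma_K}+C\frac\sigma{\sigma_K}\sqrt{\frac{(K+\log(1/\delta))N^2}{M}}\sqrt{\sigma_1}.\tag{4}$$
*On the same event, $Z^t$ converges to a limit $Z^\infty$ with*
$$\|Z_U^\infty(Z_V^\infty)^H-X\|_F\le C\sigma N\sqrt{\frac{K+\log(1/\delta)}M}.\tag{5}$$

**Remark 1.**

(1) *Sample size.* Put $M_0=\mu c_s^2\kappa^2\log^2(e\kappa)K\log N$, and suppose $\sigma N/\sigma_K\le c_s\kappa\sqrt{\mu K}$. For fixed $\delta$, or for $\delta=M^{-10}$, condition (3) holds once $M\gtrsim M_0\log^6M_0$. This improves the order in (2), and it reduces the factor $\mu^2K^2$ of PGD to $\mu K$ up to logarithms. At the confidence level $\delta=N^{-4}$ of [1], it suffices that $M\gtrsim M_0\log^6N$. At that level our bound improves the first condition in (2) only when $\mu\kappa^9K\gtrsim\log^2(e\kappa)\log^5N$.

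(2) *Noise.* The factor $\mu c_s\kappa^{11}K$ in the second condition of (2) is replaced by logarithms. The noise term in (4) has no factor $\kappa^{5/2}$. Unlike the one in [1], it contains $\log(1/\delta)$ and lacks the factor $c_s^{-1/2}$. By (5),
$$\frac{\sum_a\omega_a|x_a^\infty-x_a^\star|^2}{\sum_a\omega_a}\le Cc_s\,\frac{\sigma^2(K+\log(1/\delta))}M.$$

(3) *Iterations.* With $\sigma=0$ and $\eta=1/(4\sigma_1)$, the distance falls below $\epsilon\sqrt{\sigma_K}$ after $O(\kappa\log(K/\epsilon))$ steps. The count in [1] is $O(\kappa^2\log(1/\epsilon))$.

## IV. PROOF OF THEOREM 1

We view VGD as a deterministic recursion driven by the sampling error. We expand that error in powers of the mask and bound the first $O(\ell)$ terms. These terms define an auxiliary trajectory, which the true iterates follow closely.

Several ingredients are borrowed. Expansions in powers of a random Fourier mask go back to Candès, Romberg and Tao [20]. Applying polynomial inequalities to an expectation, viewed as a function of a parameter, is inspired by [21]. The weight in (9) comes from the iteration of Rubio de Francia [22].

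### A. Setup

By rescaling, assume $\sigma_1=1$, so that $\sigma_K=1/\kappa$. Put
$$\nu=\mu c_sK,\quad\Lambda=M/\delta,\quad k_0=\lceil20\log_2\Lambda\rceil,\quad s_*=2^{-k_0}N_2,\quad T=\lceil40\ell/(\eta\sigma_K)\rceil .$$
No constant below depends on $c_0$, which is chosen last. By (3), each of $K,\nu,c_s,\kappa^2,\ell,L$ is at most $c_0^2M$. We use this freely when comparing with powers of $\Lambda$. Note that $\rho^T\le\Lambda^{-10}$.

Let $b_a=1_{\{a\in\Omega\}}$ and $\xi_a=b_a/p-1$. We have $\mathbb E|\xi_a|\le2$ and $\sum_a\omega_a^{-1}\le c_s+2+2\log N$. By Markov's inequality, outside an event of probability $\delta/4$,
$$\sum_a|\xi_a|/\omega_a\le\Lambda.\tag{6}$$

Put $W(Z)=\frac12ZZ^H$, $W^\star=W(Z^\star)$ and $W^-=W^\star-X^\sharp$. Then $W^\star$ and $W^-$ are the positive and negative parts of $X^\sharp$. Let $P$ be the orthogonal projector onto the range of $W^\star$, and let $P_0=\operatorname{diag}(UU^H,VV^H)$.

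For a square matrix $D$ of order $N_1+N_2$ with upper right block $D_{12}$, define
$$(\mathcal A_0D)_a=\frac{2(\mathcal H^HD_{12})_a}{\omega_a},\qquad(\mathcal AD)_a=\frac{2(\mathcal H^HD_{12})_a}{\max(\omega_a,s_*)},$$
$$E(W)=\big[\mathcal H\big(\xi\,\mathcal A_0(W-W^\star)-p^{-1}\mathcal P_\Omega\varepsilon\big)\big]^\sharp .$$
Set $E_t(W)=E(W)$ for $t\ge0$ and $E_t(W)=E(0)$ for $t<0$, and let
$$g_t(Z)=\big(W(Z)-X^\sharp+E_t(W(Z))\big)Z.\tag{7}$$
Differentiating $f$ shows that $g_t=\nabla f$ for $t\ge0$. Since $(G^0)^\sharp=X^\sharp-E(0)$, we have $g_t(Z^0)=0$ for $t<0$. Negative times thus account for the initialization.

Next we construct a norm that records where a matrix is concentrated in frequency. Let $\pi_z$ be the Poisson probability measure of $z$ on $\mathbb T$, which is a point mass when $|z|=1$. The measure
$$\phi_0=\frac\nu N\,d\theta+\frac\mu{N_2}\sum_k(\pi_{z_k}+\pi_{\bar z_k})$$
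is even and has mass $3\nu/N$.

For $l=1,2$, let $\chi^{(l)}_j=\min\{1,(j+1)/s_*,(N_l-j)/s_*\}$ on $[N_l]$ and zero elsewhere. Put $\Pi=\operatorname{diag}(\chi^{(1)},\chi^{(2)})$. This taper is used only in the analysis.

The sequence $\chi^{(l)}$ samples the function $1_{[-1,N_l-s_*]}*s_*^{-1}1_{[0,s_*]}$. The Fourier transform of that function is bounded by $\min(N+1,|y|^{-1},s_*^{-1}y^{-2})$. By periodization, the even kernel $\Gamma=|\hat\chi^{(1)}|+|\hat\chi^{(2)}|$ satisfies
$$\lambda:=\int_{\mathbb T}\Gamma\le C\log(eN/s_*)\le C\ell.\tag{8}$$
Define
$$\phi=\sum_{j\ge0}\big(\Gamma/(2\lambda)\big)^{*j}*\phi_0 .\tag{9}$$
Then $\phi$ is even, $\phi\ge\phi_0$, $\phi(\mathbb T)=6\nu/N$ and $\Gamma*\phi\le2\lambda\phi$. For $u=(u_1,u_2)\in\mathbb C^{N_1}\times\mathbb C^{N_2}$, set
$$|u|_\phi^2=\int(|\hat u_1|^2+|\hat u_2|^2)\,d\phi,\qquad\mathfrak m(u)=\min(\|u\|_2,|u|_\phi),\qquad\|D\|_\diamond=\sup_{u,u'\ne0}\frac{|u^HDu'|}{\mathfrak m(u)\mathfrak m(u')}.$$
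We call $Z$ *regular* if $\|Z-Y\|_F\le\Lambda^{-5}$ for some $Y$ with $\|W(Y)\|_\diamond\le2$.

### B. Three propositions

**Proposition 1** (Local contraction). *Outside an event of probability $\delta/4$, (6) implies the following. Suppose that $Z'^HZ\succeq0$ and*
$$\|W(Z)-W^\star\|,\quad\|W(Z')-W^\star\|,\quad\|E_t(W(Z'))\|\ \le\ \sigma_K/20 .$$
*If $t\ge0$, suppose also that $Z$ and $Z'$ are regular. Then:*

*(a) $\|Z-\eta g_t(Z)-Z'+\eta g_t(Z')\|_F\le\rho\|Z-Z'\|_F$.*

*(b) If $Z'=Z^\star$ and $g_t(Z)=0$, then $\|W(Z)-W^\star\|_F+\sqrt{\sigma_K}\|Z-Z^\star\|_F\le17\|E_t(W^\star)P_0\|_F$.*

For $v,v'\in\mathbb C^N$, let $\mathsf E(v,v')=\begin{bmatrix}0&\mathcal Hv\\(\mathcal Hv')^T&0\end{bmatrix}$. For a sequence $\mathbf v=(v_t,v_t')_{|t|\le T}$, let $\|\mathbf v\|$ be the largest of all $\|\hat v_t\|_\infty$ and $\|\hat v_t'\|_\infty$. With $\mathsf E_t=\mathsf E(v_t,v_t')$, define $W_{-T}=W^\star$ and
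$$W_{t+1}=\big(I-\eta(W_t-X^\sharp+\mathsf E_t\Pi)\big)\,W_t\,\big(I-\eta(W_t-X^\sharp+\Pi\mathsf E_t)\big).\tag{10}$$

**Proposition 2** (Driven recursion). *Let $r=c\,\sigma_K/(\ell\log(e\kappa))$ with $c$ a small absolute constant. If $\|\mathbf v\|\le r$, then $\|W_t-W^\star\|_\diamond\le\sigma_K/40$ for all $|t|\le T$.*

**Proposition 3** (Auxiliary trajectory). *Outside an event of probability $\delta/4$, (6) implies the following. We have $\|E(W^\star)\|\le C\vartheta\sigma_K$. Moreover, there are matrices $Y_t$, $|t|\le T$, with $Y_{-T}=Z^\star$ and*
$$\|W(Y_t)-W^\star\|_\diamond\le\frac{\sigma_K}{40},\qquad\|E_t(W(Y_t))\|\le\frac{C\vartheta\sigma_K}{\log(e\kappa)},\tag{11}$$
$$\|Y_{t+1}-Y_t+\eta g_t(Y_t)\|_F\le\eta\Lambda^{-8}\qquad(t<T).\tag{12}$$

### C. Proof of Theorem 1

With probability at least $1-\delta$, inequality (6) holds together with the conclusions of Propositions 1 and 3 and of Lemma 6. We work on this event.

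A minimizer $Q$ in $\operatorname{dist}(Z,Z')$ satisfies $Z'^HZQ\succeq0$. Also $g_t(ZQ)=g_t(Z)Q$. So Proposition 1 applies to distances.

*Step 1: initialization.* Let $X^0=U^0\Sigma^0(V^0)^H$. By (11) with $t=-1$,
$$\|X^0-X\|\le2\|E(0)\|\le C\vartheta\sigma_K/\log(e\kappa).$$
Since $W(Z^0)=\frac12((X^0)^\sharp+|(X^0)^\sharp|)$, (F4) gives
$$\|W(Z^0)-W^\star\|\le C\vartheta\log(1/\vartheta)\,\sigma_K\le\sigma_K/20.$$
Proposition 1(b) with $t=-1$ now yields
$$\operatorname{dist}(Z^0,Z^\star)\le C\vartheta\sqrt{K\sigma_K}.\tag{13}$$
For $t<0$, Proposition 1(a) and (12) give $\operatorname{dist}(Z^0,Y_{t+1})\le\rho\operatorname{dist}(Z^0,Y_t)+\eta\Lambda^{-8}$. Hence
$$\operatorname{dist}(Z^0,Y_0)\le\Lambda^{-10}\sqrt K+4\kappa\Lambda^{-8}\le\Lambda^{-6}.$$

*Step 2: times $0\le t\le T$.* Call $Z$ *good* if $\operatorname{dist}(Z,Y_t)\le2\Lambda^{-6}$ for some $0\le t\le T$. A good $Z$ is regular, by (11) and Lemma 1(b). It also satisfies $\|W(Z)-W(Y_t)\|_*\le C\sqrt K\Lambda^{-6}$. By (6),
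$$\|E(W)-E(W')\|\le2\Lambda\|W-W'\|_* .$$
Therefore $\|W(Z)-W^\star\|$ and $\|E(W(Z))\|$ are at most $\sigma_K/20$ for every good $Z$.

If $t<T$ and $\operatorname{dist}(Z^t,Y_t)\le\Lambda^{-6}$, then Proposition 1(a) and (12) give
$$\operatorname{dist}(Z^{t+1},Y_{t+1})\le\rho\Lambda^{-6}+\eta\Lambda^{-8}\le\Lambda^{-6}.$$
By induction, this bound holds up to time $T$.

*Step 3: times $t>T$.* Suppose that $Z^0,\dots,Z^t$ are good, with $t\ge T$. For $s\le t$ we have $Z^{s+1}=(I-\eta H_s)Z^s$, where $H_s$ is Hermitian and $\|H_s\|\le2$. So $(Z^s)^HZ^{s+1}\succeq0$. Applying Proposition 1(a) to consecutive iterates gives
$$\|Z^{s+1}-Z^s\|_F\le C\eta\sqrt K\rho^s\qquad(s\le t).$$
Thus $\|Z^{t+1}-Z^T\|_F\le C\kappa\sqrt K\rho^T\le\Lambda^{-6}$, and $Z^{t+1}$ is good. Consequently all iterates are good, and they converge to a good critical point $Z^\infty$.

*Step 4: error bounds.* We have $g_0(Z^\star)=E(W^\star)Z^\star$. Proposition 1(a) with $Z'=Z^\star$ gives
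$$\operatorname{dist}(Z^{t+1},Z^\star)\le\rho\operatorname{dist}(Z^t,Z^\star)+\sqrt2\,\eta\|E(W^\star)P_0\|_F .$$
Together with (13) and Lemma 6, this proves (4). Proposition 1(b) at $Z^\infty$ and Lemma 6 prove (5). ∎

## V. KEY LEMMAS

**Lemma 1.**

*(a) $\|D\|\le\|D\|_\diamond$, $\ |D_{ij}|\le(6\nu/N)\|D\|_\diamond$, and $\|DBD'\|_\diamond\le\|D\|_\diamond\|B\|\|D'\|_\diamond$.*

*(b) If $B=P_0BP_0$, then $\|B\|_\diamond=\|B\|$.*

*(c) For $\mathsf E=\mathsf E(v,v')$, both $\|\mathsf E\Pi D\|_\diamond$ and $\|D\Pi\mathsf E\|_\diamond$ are at most $C\ell\max(\|\hat v\|_\infty,\|\hat v'\|_\infty)\|D\|_\diamond$.*

*Proof.* (a) Use $\mathfrak m(u)\le\|u\|_2$, $\ \mathfrak m(e_i)^2\le\phi(\mathbb T)$ and $\|Du\|_2\le\|D\|_\diamond\mathfrak m(u)$. The last bound also holds for $D^H$.

(b) By incoherence,
$$\|U^Hu_1\|_2^2\le\frac\mu{N_1}\sum_k\Big|\sum_ju_{1,j}\bar z_k^j\Big|^2\le\int|\hat u_1|^2d\phi_0 .$$
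The second step is the Poisson formula followed by Cauchy–Schwarz. The same argument applies to $V$. Hence $\|P_0u\|_2\le\mathfrak m(u)$, which gives (b).

(c) The first block of $\Pi\mathsf Eu$ is $\chi^{(1)}y$, where $y_i=\sum_jv_{i+j}u_{2,j}$ for $i\in\mathbb Z$. Here $\hat y(\theta)=\hat v(\theta)\hat u_2(-\theta)$. By Cauchy–Schwarz and the properties of $\phi$,
$$\int|\hat\chi^{(1)}*\hat y|^2d\phi\le\lambda\int|\hat y|^2\,d(\Gamma*\phi)\le2\lambda^2\|\hat v\|_\infty^2\int|\hat u_2|^2d\phi .$$
The second block is treated in the same way. With (8) and the spectral norm bound on $\mathsf E$, we obtain
$$\mathfrak m(\Pi\mathsf Eu)\le C\ell\max(\|\hat v\|_\infty,\|\hat v'\|_\infty)\,\mathfrak m(u).$$
Apply this to $\mathsf E$ and to $\mathsf E^H=\mathsf E(\bar v',\bar v)$. ∎

For $h\in\mathbb C^N$, let $\|h\|_A$ be the least total variation of a complex measure $\varpi$ such that $h_a=\int e^{2\pi\mathrm ia\theta}d\varpi$ on $[N]$. This norm dominates $\|h\|_\infty$, is submultiplicative, and is invariant under conjugation. It also satisfies $\|\widehat{hd}\|_\infty\le\|h\|_A\|\hat d\|_\infty$.

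**Lemma 2** (Fourier envelope). *There is a deterministic function $\Phi\ge0$ such that $|\widehat{\mathcal AD}(\theta)|\le\Phi(\theta)\|D\|_\diamond$ for all $D$ and $\theta$, and*
$$\|\Phi\|_\infty\le C\sqrt{c_s}\,\ell,\qquad\int\Phi\le C\sqrt{c_s}\,\ell\,\nu/N.$$

*Proof.* Let $\zeta(y)=1/\max(|y|,\frac12)-1/\max(|y|,1)$. This function is Lipschitz, takes values in $[0,1]$, and vanishes for $|y|\ge1$. Its Fourier transform is therefore integrable. At most one of $a+1$ and $N-a$ is smaller than $N_2$, so telescoping gives
$$\frac1{\max(\omega_a,s_*)}=\frac1{N_2}+\sum_{s=2^{-j}N_2,\ 0\le j<k_0}\Big[\frac1s\zeta\Big(\frac{a+1}s\Big)+\frac1s\zeta\Big(\frac{N-a}s\Big)\Big].$$
Write the nonzero terms as $w^m_a$. There are at most $2k_0+1$ of them.

Attach a block $I_m\times I_m'$ to each term. The constant term gets $[N_1]\times[N_2]$. The two terms of scale $s$ get the top left and bottom right corners of side $\lfloor s\rfloor$. Each block contains every skew-diagonal on which $w^m\neq0$. Moreover,
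$$|I_m'|\le|I_m|\le c_s|I_m'|,\qquad0\le w^m\le1/|I_m'|,\qquad\|w^m\|_A\le C/|I_m'|.$$
For $B\in\mathbb C^{N_1\times N_2}$, let $d^m(B)$ be the vector of skew-diagonal sums of $B$ restricted to block $m$. Then
$$\frac{(\mathcal H^HB)_a}{\max(\omega_a,s_*)}=\sum_mw_a^m\,d_a^m(B).\tag{14}$$

Let $\psi_m=(F_{|I_m|}+F_{|I_m'|})*\phi$, where $F_s$ is the Fejér kernel of order $s$. Then $\psi_m$ is even and positive, and $\int\psi_m=12\nu/N$. We can write
$$\widehat{d^m(B)}(\theta)=u_\theta^HBu_\theta',\qquad u_\theta=(e^{2\pi\mathrm ij\theta}1_{I_m}(j))_j,\quad u'_\theta=(e^{-2\pi\mathrm ij\theta}1_{I_m'}(j))_j.$$
Padded with zeros, these vectors satisfy
$$\mathfrak m(u_\theta)^2\le|I_m|\min(1,\psi_m(\theta)),\qquad\mathfrak m(u_\theta')^2\le|I_m'|\min(1,\psi_m(\theta)).\tag{15}$$
Let $\varpi_m$ attain $\|w^m\|_A$. By (14) and (15), the function
$$\Phi=2\sum_m\sqrt{|I_m||I_m'|}\;|\varpi_m|*\min(1,\psi_m)$$
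has the stated properties. ∎

The next lemma is a weighted Bernstein inequality of the kind studied in [23]. We include a proof.

**Lemma 3.** *Let $n\ge2$. If a polynomial $\Psi$ of degree at most $n$ satisfies $|\Psi(z)|\le e^{n|z|}$ on $[-1,1]$, then $|\Psi'(0)|\le Cn\log n$.*

*Proof.* Let $j_0=\lceil\log_2n\rceil$ and
$$F(y)=\Psi(\sin y)\prod_{j=0}^{j_0}\Big(\frac{\sin(e2^jy)}{e2^jy}\Big)^{\lceil2^{1-j}n\rceil}.$$
Let $y$ be real. Every factor of the product has modulus at most one. For $|y|\ge1$, the factor $j=0$ is at most $e^{-n}$. For $2^{-j}\le|y|\le2^{1-j}$ with $1\le j\le j_0$, the $j$th factor is at most $e^{-n|y|}$. For $|y|\le1/n$, we have $|\Psi(\sin y)|\le e$.

Hence $|F|\le e$ on $\mathbb R$. The exponential type of $F$ is at most $Cn\log n$, and $F'(0)=\Psi'(0)$. Apply (F3). ∎

We now perturb the sampling law. For $h\in\mathbb R^N$ with $\|h\|_A<1$, let $\mathbb P_h$ make the $b_a$ independent Bernoulli variables with means
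$$p_a=p+p(1-p)h_a,$$
and leave the noise unchanged. Thus $\mathbb P_0$ is the true law.

Fix an integer $n\ge2$ such that $\gamma:=\sqrt{\nu n\log n/M}\le1$. For a random variable $S$, define
$$\varrho(h)=\frac{\gamma+\|h\|_A}{1-\|h\|_A},\qquad\|S\|_{k,q}=\sup_{\|h\|_A<1}\varrho(h)^{-k}\|S\|_{L^q(\mathbb P_h)} .$$

**Lemma 4** (Sample reuse). *Let $k\ge1$, and let $q\ge2$ be even with $kq\le n$. Let the entries of $D$ be polynomials in $(b,\varepsilon,\bar\varepsilon)$ of degree at most $k-1$ in $b$. Then, for every $\theta_0$,*
$$\big\|\widehat{\xi\,\mathcal AD}(\theta_0)\big\|_{k,q}\le C\sqrt{c_s}\,\ell\;\big\|\,\|D\|_\diamond\big\|_{k-1,q}.$$

*Proof.* We may assume $p<1$, since otherwise $\xi=0$. Put
$$d=\mathcal AD,\quad S=\widehat{\xi d}(\theta_0),\quad F=\bar S|S|^{q-2},\quad s=\|S\|_{k,q},\quad y=\big\|\,\|D\|_\diamond\big\|_{k-1,q}.$$
Assume $s>0$. Since $\varrho^{-k}$ vanishes at the boundary of the ball, the supremum defining $s$ is attained at some $h$. Write $\varrho=\varrho(h)$ and
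$$\Theta=y\varrho^{k-1}(s\varrho^k)^{q-1}.$$
We have $\xi_a=(1-p)h_a+(b_a-p_a)/p$. Fourier inversion gives
$$\mathbb E_h|S|^q=(1-p)\,\mathbb E_h\big[\widehat{hd}(\theta_0)F\big]+\frac1p\int_{\mathbb T}\mathbb E_h\Big[\hat d(\theta)F\sum_a(b_a-p_a)e^{2\pi\mathrm ia(\theta-\theta_0)}\Big]d\theta.\tag{16}$$
By Lemma 2 and Hölder's inequality, the first term has modulus at most $\|h\|_A\|\Phi\|_\infty\Theta\le\varrho\|\Phi\|_\infty\Theta$.

For the second term, fix $\theta$ and let $\Psi(h')=\mathbb E_{h'}[\hat d(\theta)F]$. This is a polynomial in $h'$ of degree at most $kq\le n$. Conditioning on all variables except $b_a$ gives the Margulis–Russo identity
$$\mathbb E_h[(b_a-p_a)\hat d(\theta)F]=\frac{p_a(1-p_a)}{p(1-p)}\,\partial_a\Psi(h).$$
So the integrand in (16) equals $\sum_au_a\partial_a\Psi(h)$, where
$$u_a=(1+(1-p)h_a)(1-ph_a)e^{2\pi\mathrm ia(\theta-\theta_0)}.$$

Let $u'$ be the real or the imaginary part of $u$, so that $\|u'\|_A\le4$. Put $\tau=\gamma(1-\|h\|_A)$, and let $h_z=h+z\tau u'/16$ for $z\in[-1,1]$. Since $\tau\le\min(\gamma+\|h\|_A,\,1-\|h\|_A)$,
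$$\varrho(h_z)\le\varrho\,\frac{1+|z|/4}{1-|z|/4}\le\varrho e^{|z|}.$$
Lemma 2, Hölder's inequality under $\mathbb P_{h_z}$, and the definitions of $s$ and $y$ now give
$$|\Psi(h_z)|\le\Phi(\theta)\,\Theta\,e^{n|z|}.$$
By Lemma 3, the integrand in (16) has modulus at most $C\tau^{-1}n\log n\,\Phi(\theta)\Theta$.

Finally, $\tau^{-1}\le\varrho/\gamma^2$ and $\mathbb E_h|S|^q=(s\varrho^k)^q$. Dividing (16) by $\varrho^k(s\varrho^k)^{q-1}$, we get
$$s\le\Big(\|\Phi\|_\infty+\frac{Cn\log n}{p\gamma^2}\int\Phi\Big)y\le C\sqrt{c_s}\,\ell\,y .\qquad∎$$

**Lemma 5.** *Let $\mathcal B$ consist of all matrices $Y_U\Delta^H$ and $\Delta Y_V^H$ with $\|W(Y)\|_\diamond\le2$ and $\|\Delta\|_F\le1$. Put*
$$\mathcal Q(B,B')=\sum_a\frac{\xi_a}{\omega_a}(\mathcal H^HB)_a\overline{(\mathcal H^HB')_a}.$$
*Outside an event of probability $\delta/4$, (6) implies $|\mathcal Q(B,B')|\le C\vartheta\sigma_K$ for all $B,B'\in\mathcal B$.*

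*Proof.* Each such $Y$ satisfies $\|Y^Hu\|_2\le2\mathfrak m(u)$. Its rows have squared norm at most $24\nu/N$, so $|(\mathcal H^HB)_a|^2\le24\omega_a\nu/N$. By (6), replacing $\omega_a$ with $\max(\omega_a,s_*)$ changes $\mathcal Q$ by at most $24\Lambda s_*\nu/N\le\Lambda^{-18}$. In the notation of Lemma 2, the modified form is
$$\sum_m\sum_a\xi_aw_a^m\,d_a^m(B)\overline{d_a^m(B')}.$$

Fix $m$, and put $d=d^m(B)$ and $\psi=\min(1,c_s\psi_m)$. By (15) and Parseval's identity,
$$\int\frac{|\hat d|^2}{c_s\psi_m}\le4|I_m'|,\qquad\int|\hat d|^2\le|I_m'|\|B\|_F^2\le4|I_m'|.$$
Hence $\|\hat d/\sqrt\psi\|_{L^2}^2\le8|I_m'|$. Also $d_a=\langle\varphi_a,\hat d/\sqrt\psi\rangle$, where $\varphi_a(\theta)=\sqrt{\psi(\theta)}e^{-2\pi\mathrm ia\theta}$. The $m$th term is therefore at most
$$8\Big\|\sum_a\xi_a|I_m'|w_a^m\varphi_a\varphi_a^H\Big\|,$$
which does not depend on $B$ or $B'$.

The $\varphi_a$ span at most $N$ dimensions. They satisfy $\|\varphi_a\|^2\le12c_s\nu/N$ and $\sum_a\varphi_a\varphi_a^H\preceq I$. Apply (F1) with $R,v\le12c_s\nu/M$, and take a union bound over $m$. The total is at most $C\ell\sqrt{c_s\nu L/M}\le C\vartheta\sigma_K$. ∎

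**Lemma 6.** *Outside an event of probability $\delta/4$,*
$$\|E(W^\star)P_0\|_F\le C\sigma N\sqrt{(K+\log(1/\delta))/M}.$$

*Proof.* Let $y_a$ be the vectorization of the pair $((\mathcal He_a)V,\ U^H\mathcal He_a)$. Let $B$ have columns $b_ay_a$. Then the left side equals $\|B\varepsilon\|_2/p$.

We have $\|y_a\|_2^2\le2K$ and $\|\sum_ay_ay_a^H\|\le2N_2$. By (F1), outside an event of probability $\delta/8$, we have $\|B\|^2\le CM$ and $|\Omega|\le2M$. The latter gives $\|B\|_F^2\le4KM$. Now apply (F2) conditionally on $\Omega$. ∎

## VI. CONCLUSION

For incoherent signals under Bernoulli sampling and condition (3), unmodified VGD converges linearly from a number of samples nearly linear in $K$. Its limit has an error bound free of $\mu$ and $\kappa$. We do not claim that the powers of the logarithms in (3), or the factor $\kappa^2$, are optimal.

## REFERENCES

[1] X. Wu, Z. Yang, and Z. Xu, "Robust spectral compressive sensing via vanilla gradient descent," arXiv:2101.08547.

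[2] G. Tang, B. N. Bhaskar, P. Shah, and B. Recht, "Compressed sensing off the grid," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[3] Y. Chen and Y. Chi, "Robust spectral compressed sensing via structured matrix completion," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[4] J. Li, X. Lu, and J. You, "Off-grid point-scatterer localization from sparse limited-aperture data via Hankel completion," arXiv:2609.08665.

[5] J.-F. Cai, T. Wang, and K. Wei, "Fast and provable algorithms for spectrally sparse signal reconstruction via low-rank Hankel matrix completion," *Appl. Comput. Harmon. Anal.*, vol. 46, 2019.

[6] J.-F. Cai, T. Wang, and K. Wei, "Spectral compressed sensing via projected gradient descent," *SIAM J. Optim.*, vol. 28, 2018.

[7] J. Li, W. Cui, and X. Zhang, "Projected gradient descent for spectral compressed sensing via symmetric Hankel factorization," arXiv:2403.09031.

[8] H. Cai, L. Huang, X. Lu, and J. You, "Accelerating ill-conditioned Hankel matrix recovery via structured Newton-like descent," arXiv:2406.07409.

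[9] X. Wu, Z. Yang, J.-F. Cai, and Z. Xu, "Fast and provable spectral super-resolution via low-rank Hankel-Toeplitz matrix factorization," arXiv:2612.39089.

[10] D. Stöger and Y. Zhu, "Non-convex matrix sensing: Breaking the quadratic rank barrier in the sample complexity," arXiv:2408.13276.

[11] J.-F. Cai, X. Lu, and J. You, "Near-optimal nonconvex matrix completion," arXiv:2609.17048.

[12] E. Hariri, "Optimal sampling and nonconvex recovery for matrix completion," arXiv:2612.47139.

[13] X. Wu, J.-F. Cai, Z. Xu, and Z. Yang, "Lifted restricted isometry property and fast algorithm for spectral compressed sensing with near-rank-optimal sample complexity," arXiv:2610.18032.

[14] X. Wu, J.-F. Cai, Z. Xu, and Z. Yang, "Superfast spectral compressed sensing with quadratic convergence," arXiv:2610.21068.

[15] J. A. Tropp, "An introduction to matrix concentration inequalities," *Found. Trends Mach. Learn.*, vol. 8, 2015.

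[16] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-Gaussian concentration," *Electron. Commun. Probab.*, vol. 18, 2013.

[17] R. P. Boas, *Entire Functions*. Academic Press, 1954.

[18] T. Kato, "Continuity of the map $S\to|S|$ for linear operators," *Proc. Japan Acad.*, vol. 49, 1973.

[19] C. Ma, K. Wang, Y. Chi, and Y. Chen, "Implicit regularization in nonconvex statistical estimation," *Found. Comput. Math.*, vol. 20, 2020.

[20] E. J. Candès, J. Romberg, and T. Tao, "Robust uncertainty principles," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[21] C.-F. Chen, J. Garza-Vargas, J. A. Tropp, and R. van Handel, "A new approach to strong convergence," arXiv:2405.16026.

[22] J. L. Rubio de Francia, "Factorization theory and $A_p$ weights," *Amer. J. Math.*, vol. 106, 1984.

[23] P. Nevai and V. Totik, "Weighted polynomial inequalities," *Constr. Approx.*, vol. 2, 1986.

## APPENDIX A: PROOF OF PROPOSITION 1

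We work on the event of Lemma 5. Put $\Delta=Z-Z'$, $S=(Z+Z')/2$, $W=W(Z)$ and $W'=W(Z')$. Then $W-W'=\frac12(\Delta S^H+S\Delta^H)$, and $S^H\Delta$ is Hermitian. Hence (7) gives $g_t(Z)-g_t(Z')=\mathcal L\Delta+R$, where
$$\mathcal L\Delta=(W^-+\tfrac12SS^H)\Delta+\tfrac12\Delta S^HS,$$
$$R=\big(\tfrac12(W+W')-W^\star+E_t(W')\big)\Delta+\big(E_t(W)-E_t(W')\big)Z .$$

The first term of $R$ has norm at most $\sigma_K\|\Delta\|_F/10$. The second vanishes for $t<0$.

For $t\ge0$, pair the second term with any $\Delta'$ of unit Frobenius norm. The result has modulus at most the sum of the four values $|\mathcal Q(B,B')|$ with
$$B\in\{\Delta_UZ_V^H,\ Z_U'\Delta_V^H\},\qquad B'\in\{\Delta_U'Z_V^H,\ Z_U\Delta_V'^H\}.$$
By (6), $|\mathcal Q(B,B')|\le\Lambda\|B\|_*\|B'\|_*$. So replacing $Z,Z'$ by the matrices that certify their regularity costs at most $C\sqrt K\Lambda^{-4}\|\Delta\|_F$. After this replacement, Lemma 5 bounds the sum by $C\vartheta\sigma_K\|\Delta\|_F$. Altogether,
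$$\|R\|_F\le\sigma_K\|\Delta\|_F/5.$$

Since $Z'^HZ\succeq0$, Weyl's inequality gives
$$S^HS\succeq\tfrac14(Z^HZ+Z'^HZ')\succeq0.95\,\sigma_KI.\tag{17}$$
Also $\|S\|^2\le2.1$. Thus $\mathcal L$ is self-adjoint with spectrum in $[0.475\sigma_K,\,3.1]$. As $\eta\le1/4$,
$$\|\Delta-\eta\mathcal L\Delta-\eta R\|_F\le(1-0.275\,\eta\sigma_K)\|\Delta\|_F .$$
This proves (a).

In (b), we have $\mathcal L\Delta+R=-E_t(W^\star)Z^\star$. Taking the inner product with $\Delta$ and using (17) gives
$$\tfrac14\|\Delta S^H\|_F^2\le\|E_t(W^\star)P_0\|_F\|\Delta Z^{\star H}\|_F\le2\|E_t(W^\star)P_0\|_F\|\Delta S^H\|_F .$$
So $\|\Delta S^H\|_F\le8\|E_t(W^\star)P_0\|_F$. Both $\|W-W^\star\|_F$ and $\sqrt{0.95\sigma_K}\|\Delta\|_F$ are at most $\|\Delta S^H\|_F$, which proves (b). ∎

## APPENDIX B: PROOF OF PROPOSITION 2

Put $D_t=W_t-W^\star$, $F_t=\mathsf E_t\Pi$ and $F_t'=\Pi\mathsf E_t$. By Lemma 1(c), left multiplication by $F_t$ and right multiplication by $F_t'$ increase $\|\cdot\|_\diamond$ by a factor of at most $\beta:=C\ell r$.

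Let $\alpha=c_1\sigma_K$ with $c_1\le1/40$, and take $c$ small enough that $\beta\le\alpha$. We prove $\|D_t\|_\diamond\le\alpha$ by induction, starting from $D_{-T}=0$. Assume the bound up to time $t$.

Let $J=I-2\eta(W^\star+W^-)$ and $\mathcal T(B)=\frac12(JB+BJ)$. Expanding (10) with $W^-W^\star=0$ gives
$$D_{t+1}=\mathcal T(D_t)+\eta^2W^-D_tW^--\eta(F_tW^\star+W^\star F_t')+\eta R_t .\tag{18}$$
Here, with $G=D_t+F_t$ and $G'=D_t+F_t'$,
$$R_t=-GD_t-D_tG'+\eta\,(W^-D_tG'+GD_tW^-+GW_tG').$$
By Lemma 1, $\|R_t\|_\diamond\le C\alpha^2$.

Multiply (18) on the right by $P$. This removes the term $W^-D_tW^-$. Since $P$ commutes with $J$, iterating gives
$$D_{t+1}P=\eta\sum_{i+j\le t+T}2^{-i-j}\binom{i+j}iJ^i\big(R_sP-F_sW^\star-W^\star F_s'P\big)J^j,\qquad s=t-i-j.$$
We have $0\preceq J\preceq I$ and $J^i-I=P_0(J^i-I)P_0$. By Lemma 1(a) and (b), multiplication by $J^i$ at most doubles $\|\cdot\|_\diamond$. The three products in the sum therefore have $\diamond$-norm at most
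$$C\alpha^2\|PJ^j\|,\qquad2\beta\|W^\star J^j\|,\qquad\beta\|J^iW^\star\|,$$
respectively. Furthermore,
$$\sum_{i\ge0}2^{-i-j}\binom{i+j}i=2,\qquad\|PJ^j\|\le e^{-2\eta\sigma_Kj},\qquad\|W^\star J^j\|\le e^{-\eta\sigma_Kj}\min\Big(1,\frac1{\eta j}\Big).$$
Summing, we obtain
$$\|D_{t+1}P\|_\diamond\le y:=C\big(\kappa\alpha^2+\beta\log(e\kappa)\big).$$
The symmetric argument gives $\|PD_{t+1}\|_\diamond\le y$. Choose $c_1$, and then $c$, so that $7y\le\alpha$.

It remains to bound the block on $P^\perp=I-P$. Write $D=D_{t+1}$. The matrix $PW_{t+1}P$ is invertible on the range of $P$, and its inverse $B$ has norm at most $2\kappa$. Since $\operatorname{rank}W_{t+1}\le K$, the Schur complement vanishes:
$$P^\perp DP^\perp=(P^\perp DP)\,B\,(PDP^\perp).$$
This block has $\diamond$-norm at most $8\kappa y^2\le4y$. From $D=DP+PDP^\perp+P^\perp DP^\perp$ we conclude that $\|D\|_\diamond\le7y\le\alpha$. ∎

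## APPENDIX C: PROOF OF PROPOSITION 3

*1) Multilinear expansion.* By (10), $D_t(\mathbf v)=W_t-W^\star$ is a complex polynomial in $\mathbf v$, and $D_t(0)=0$. Write
$$D_t(\mathbf v)=\sum_{j\ge1}B_{t,j}(\mathbf v,\dots,\mathbf v),$$
where the $B_{t,j}$ are deterministic symmetric multilinear maps. By Proposition 2, $\|D_t(\mathbf v)\|_\diamond\le1$ whenever $\|\mathbf v\|\le r$.

The coefficient of $\zeta_1\cdots\zeta_j$ in $D_t(\sum_i\zeta_i\mathbf v_i)$ is $j!\,B_{t,j}(\mathbf v_1,\dots,\mathbf v_j)$. Cauchy's estimate on the circles $|\zeta_i|=r/(j\|\mathbf v_i\|)$ gives
$$\|B_{t,j}(\mathbf v_1,\dots,\mathbf v_j)\|_\diamond\le\prod_{i=1}^j\frac{e\|\mathbf v_i\|}r.\tag{19}$$

From now on, identify a sequence $v=(v_t)$ with $(v_t,\bar v_t)$, so that $\mathsf E_t=(\mathcal Hv_t)^\sharp$. Define recursively
$$v_t^{(1)}=-1_{\{t<0\}}\,\xi\,\mathcal AW^\star-p^{-1}\mathcal P_\Omega\varepsilon,$$
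$$D_t^{(k)}=\sum_{j\ge1}\ \sum_{k_1+\dots+k_j=k}B_{t,j}(v^{(k_1)},\dots,v^{(k_j)}),\qquad v_t^{(k+1)}=1_{\{t\ge0\}}\,\xi\,\mathcal AD_t^{(k)},$$
where all $k_i\ge1$. Both $v^{(k)}$ and $D_t^{(k)}$ are polynomials in $(b,\varepsilon,\bar\varepsilon)$ of degree at most $k$ in $b$.

*2) Moment bounds.* We have $\ell\le L$ and $T\le N^C$. So we can choose an integer $q_0\le CL$ with
$$q_0\ge2k_0,\qquad2^{q_0}\ge8N(2T+1),\qquad k_04^{-q_0}\le\delta/4 .$$
For $1\le k\le k_0$, let $q_k$ be the least even integer that is at least $k_0q_0/k$. Put $n=2k_0q_0$. Then $q_k\ge q_0$ and $kq_k\le n$. Also $n\le C\ell L$ and $\log n\le C\ell$, so (3) gives $n\le M$ and $\gamma\le1$.

For $k<k_0$ we have $q_{k+1}\le k_0q_0/k$. Hence
$$\sum_i\frac1{q_{k_i}}\le\frac1{q_{k+1}}\quad\text{whenever}\quad\sum_ik_i=k.\tag{20}$$

By (F3), $\|\hat v_t\|_\infty$ is at most twice the maximum of $|\hat v_t|$ over $8N$ equispaced points. By the choice of $q_0$,
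$$\alpha_k:=\frac er\,\big\|\,\|v^{(k)}\|\,\big\|_{k,q_k}\le\frac{4e}r\sup_{t,\theta}\|\hat v_t^{(k)}(\theta)\|_{k,q_k}.$$

Given $\Omega$, the $L^q$ norm of $\widehat{\mathcal P_\Omega\varepsilon}(\theta)$ is at most $C\sigma\sqrt{q|\Omega|}$. Under every $\mathbb P_h$ we have $p_a\le2p$, so $|\Omega|$ has $L^n$ norm at most $C(M+n)\le CM$. Since $\varrho\ge\gamma$,
$$\big\|p^{-1}\widehat{\mathcal P_\Omega\varepsilon}(\theta)\big\|_{1,q_1}\le C\gamma^{-1}\sigma N\sqrt{n/M}.$$

Put $H=Cr^{-1}\big(\sqrt{c_s}\,\ell+\gamma^{-1}\sigma N\sqrt{n/M}\big)$. Lemma 4, (19) and Hölder's inequality with (20) give
$$\alpha_1\le H,\qquad\alpha_{k+1}\le H\sum_j\ \sum_{k_1+\dots+k_j=k}\alpha_{k_1}\cdots\alpha_{k_j}\qquad(k<k_0).$$
With $H=1$ and equality, this recursion counts plane trees. Hence $\alpha_k\le4^{k-1}H^k$.

Put $\tau=4H\gamma$. By the definitions of $r$, $\gamma$ and $\vartheta$,
$$\tau^2\le C\kappa^2\ell^2\log^2(e\kappa)\,\frac{c_s\nu\ell^4L+\sigma^2N^2\ell L}M\le C\vartheta^2 .$$
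In particular $\tau\le1/8$. Now take $h=0$, where $\varrho=\gamma$, and apply Markov's inequality. Outside an event of probability $k_04^{-q_0}\le\delta/4$,
$$e\|v^{(k)}\|/r\le\tau^k\qquad(1\le k\le k_0).\tag{21}$$
Since $E(W^\star)=(\mathcal Hv_0^{(1)})^\sharp$, this gives $\|E(W^\star)\|\le C\vartheta\sigma_K$.

*3) The trajectory.* Let $v=\sum_{k\le k_0}v^{(k)}$, so that $\|v\|\le\tau r$. Define $Y_{-T}=Z^\star$ and
$$Y_{t+1}=Y_t-\eta\big(W(Y_t)-X^\sharp+(\mathcal Hv_t)^\sharp\Pi\big)Y_t .$$
Then $W(Y_t)$ solves (10), and Proposition 2 gives the first bound in (11).

The integer $k$ has $2^{k-1}$ compositions. So (19) and (21) give
$$\Big\|D_t(v)-\sum_{k<k_0}D_t^{(k)}\Big\|_\diamond\le\sum_{k\ge k_0}2^{k-1}\tau^k\le2^{-k_0}.$$
By construction, $v_t+p^{-1}\mathcal P_\Omega\varepsilon$ equals $\xi\,\mathcal A\sum_{k<k_0}D_t^{(k)}$ for $t\ge0$, and $-\xi\,\mathcal AW^\star$ for $t<0$. The maps $\mathcal A$ and $\mathcal A_0$ agree wherever $\omega_a\ge s_*$. The entrywise bound of Lemma 1(a) and (6) therefore give
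$$\big\|E_t(W(Y_t))-(\mathcal Hv_t)^\sharp\big\|\le\frac{C\nu}N\Big(\sum_{\omega_a<s_*}|\xi_a|+2^{-k_0}\sum_a|\xi_a|\Big)\le C\nu\Lambda2^{-k_0}\le\Lambda^{-18}.$$
Since $\|v\|\le\tau r$ and $\vartheta\sigma_K/\log(e\kappa)\ge M^{-1/2}$, the second bound in (11) follows.

Finally, $I-\Pi$ is supported on at most $4s_*$ rows, and each row of $Y_t$ has squared norm at most $24\nu/N$. Therefore
$$\|Y_{t+1}-Y_t+\eta g_t(Y_t)\|_F\le\eta\Big(\Lambda^{-18}\|Y_t\|_F+\tau r\sqrt{96s_*\nu/N}\Big)\le\eta\Lambda^{-8},$$
which is (12). ∎
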